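\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xmin}{x_{\rm min}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\diag}{{\rm diag}}

\title{The Noise Threshold of Single-Snapshot ESPRIT:\\ A Sharp Power Law for Well-Separated Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper the worst-case accuracy of Single-Snapshot ESPRIT is analyzed for $s$ frequencies separated by $\rho$ Rayleigh lengths, where $s$ may be proportional to the number $M$ of data. The accuracy is governed by the exponent $\gamma=\frac1\pi\arcsin\frac2\rho$.

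For white noise of normalized level $\eta$ and $\rho>2\sqrt2$, the frequency error is at most $\eta+s^{2\gamma}\eta^2$ Rayleigh lengths, up to a factor $M^{o(1)}$ and for any dynamic range. For $\rho=4,6,8,\dots$ this bound is attained, and ESPRIT loses a frequency once $\eta$ passes $s^{-\gamma}M^{o(1)}$. For deterministic noise the corresponding amplification factor is $s^{2\gamma}$. Hence at a fixed noise variance ESPRIT achieves the Cram\'er--Rao rate, up to a logarithm, uniformly in $s$. However, unlike MUSIC, it is not minimax optimal at any fixed separation, and the noise-to-signal ratio it tolerates in the worst case decays like a power of $M$. The main tool is a weighted Ingham inequality.
\end{abstract}

\section{Introduction}

Consider the noisy samples
\[
y^\ep_l=\sum_{k=1}^s x_kz_k^l+\ep_l,\qquad z_k=e^{-2\pi i\omega_k},\qquad l=0,1,\dots,M,
\]
from which the frequency set $\cS=\{\omega_1,\dots,\omega_s\}\subset\mathbb R/\mathbb Z$ is to be recovered. We assume that $s$ is known and that $M+1=2n$ is even. Write $X=\diag(x_k)$, $\Lambda=\diag(z_k)$ and $\xmin=\min|x_k|>0$. Distances are measured in Rayleigh lengths, $1\,{\rm RL}=1/(M+1)$. We call $\cS$ {\em $\rho$-separated} if its points are at least $\rho$ RL apart.

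Fannjiang \cite{F} studied Estimation of Signal Parameters via Rotational Invariance Techniques (ESPRIT) \cite{RK} as a method of compressed sensing in the continuum. For $\rho>2$ he bounded the perturbation of the ESPRIT matrix independently of $s$, so that $s$ may be proportional to $M$. His bound does not place the frequencies within 1 RL. His simulations, on the other hand, show errors well below 1 RL, comparable to those of MUSIC, up to a threshold noise-to-signal ratio (NSR) at which reconstruction abruptly fails. We determine how the error and this threshold depend, in the worst case, on the separation and on the numbers of data and frequencies.

\subsection{Single-Snapshot ESPRIT}

Let $H^\ep=[y^\ep_{k+l}]$ and $E=[\ep_{k+l}]$, with $0\le k\le n$ and $0\le l<n$. Let $H^\ep_1$ and $H^\ep_2$ consist of the first and the last $n$ rows of $H^\ep$. Fix $N\in\{n,n+1\}$, and let the columns of $\cR$ be a basis of the leading $s$-dimensional right singular subspace of the first $N$ rows of $H^\ep$. ESPRIT computes the eigenvalues $\hat z_k$ of
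\begin{equation}\label{esprit}
(H_1^\ep\cR)^\dagger H_2^\ep\cR
\end{equation}
and returns $\hat\omega_k=-\frac1{2\pi}\arg\hat z_k$. The choice $N=n$ gives the algorithm of \cite{F}, which is also the matrix pencil method \cite{HuaS}. The choice $N=n+1$ gives the usual subspace form, as in \cite{LLF,HL}. All our results hold for both forms.

Let $\Err$ be the Hausdorff distance between $\cS$ and $\{\hat\omega_k\}$ {\em in the unit of RL}. As in \cite{F}, a reconstruction fails if $\Err>1$. By {\em white noise} we mean i.i.d.\ circular complex Gaussian $\ep_l$ with $\EE|\ep_l|^2=\nu^2$. Set
\[
\theta=\frac{\|E\|_2}{n\,\xmin},\qquad \eta=\frac{\nu}{\sqrt n\,\xmin},\qquad \gamma=\frac1\pi\arcsin\frac2\rho .
\]
The minimax error is of order $\theta$ for deterministic noise. For white noise it is of order $\eta$, up to a logarithm. For $\rho\ge8$ MUSIC achieves these orders with constants independent of $s$ \cite{FLL}.

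\subsection{Error law and noise threshold}

\begin{theorem}\label{upper}
Let $\rho>2$ and $\delta>0$. There is $C=C(\rho,\delta)$ such that the following hold for $M\ge C$, every $\rho$-separated set of $s$ frequencies and all nonzero amplitudes.

(a) For any noise with $M^\delta s^{2\gamma}\theta\le1$, we have $\Err\le M^\delta s^{2\gamma}\theta$.

(b) If $\rho>2\sqrt2$ and the noise is white with $M^\delta s^{2\gamma}\eta^2\le1$, then with probability at least $1-1/M$
\[
\Err\le C\eta\sqrt{\log M}+M^\delta s^{2\gamma}\eta^2 .
\]
Both bounds hold under a one-to-one matching of the true and the estimated frequencies.
\end{theorem}

The factor $s^{2\gamma}$ cannot be removed.

\begin{theorem}\label{lower}
Let $\rho\in\{4,6,8,\dots\}$ and $0<\delta<1$. Let $M$ be large and $M^\delta\le s\le M$. In each case below there is a signal with at most $s$ frequencies, $\rho$-separated, that has the stated property.

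(a) If $s^{2\gamma}\theta\le M^{-\delta}$: the amplitudes are $1$, and a corruption of the single sample $y_0$ at level $\theta$ gives $\Err\ge M^{-\delta}s^{2\gamma}\theta$.

(b) If $s^{2\gamma}\eta^2\le M^{-\delta}$: the amplitudes are $\pm1$, and white noise of level $\eta$ gives
\[
\Err\ge M^{-\delta}\big(\eta+s^{2\gamma}\eta^2\big)\quad\text{with probability }1-o(1).
\]

(c) If $M^\delta s^{-2\gamma}\le\eta^2\le M^{-\delta}$: the dynamic range is $M^\delta$, and white noise of level $\eta$ gives $\Err>1$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}
The NSR of \cite{F} is comparable to $\nu/\|x\|_2$. For signals with $M^{1-o(1)}$ frequencies and dynamic range $M^{o(1)}$ it equals $\eta M^{o(1)}$. For $\rho=4,6,8,\dots$ the worst-case threshold of ESPRIT over such signals is therefore
\[
{\rm NSR}=M^{-\frac1\pi\arcsin\frac2\rho+o(1)} .
\]
At a separation of 4 RL this is $M^{-1/6+o(1)}$. For any other $\rho>2$, Theorem \ref{lower} applies with $2\lceil\rho/2\rceil$ in place of $\rho$, so a power is lost at every fixed separation.
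\end{remark}

\begin{remark}
If $\rho>2\sqrt2$ then $2\gamma<1/2$. For fixed $\nu/\xmin$, Theorem \ref{upper}(b) thus gives $|\hat\omega_k-\omega_k|=O(M^{-3/2}\sqrt{\log M})$, uniformly in $s$ and in the dynamic range.
\end{remark}

Section \ref{sec2} proves the weighted Ingham inequality, and Sections \ref{sec3} and \ref{sec4} prove the two theorems. Earlier bounds are compared in Section \ref{sec5}. Throughout, $q=\rho/2$, so the separation is at least $q/n$ and $\sin\pi\gamma=1/q$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q$ and on fixed exponents such as $\delta$, and $n$ is large.

\section{Weighted Ingham inequalities}\label{sec2}

We identify $\CC^N$ with the polynomials of degree less than $N$. An integral without a differential is taken over the unit circle with normalized measure. Let $P_+$ be the orthogonal projection of $L^2$ onto the Hardy space $H^2$, and $\Pi_N$ the one onto $\CC^N$. For a positive weight $w$ on the circle put
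\[
\|p\|_w^2=\int|p|^2w,\qquad \|c\|_w^2=\sum_k|c_k|^2w(z_k)\quad(c\in\CC^s).
\]
The induced operator norms are also written $\|\cdot\|_w$. For $|u|=1$ let $\ell_u(z)=1+n|z-u|$.

For $N\in\{n,n+1\}$ define the $N\times s$ matrix $V_N$ by $V_N^*p=n^{-1/2}(p(z_k))_k$, and set
\[
G_N=V_N^*V_N,\qquad A_N=V_NG_N^{-1},\qquad Q_N=I-A_NV_N^* .
\]
We omit the subscript when $N=n$. The $k$-th column $a_k$ of $A$ is the polynomial of least norm that equals $\sqrt n$ at $z_k$ and vanishes at the other nodes. The matrix $Q_N$ projects orthogonally onto the polynomials that vanish at all nodes.

Summing a geometric series gives
\begin{equation}\label{gram}
G_N=\tfrac NnI+\cC-\Lambda^N\cC\Lambda^{-N},\qquad \cC_{kl}=\frac1{n(1-z_k\bar z_l)}\ \ (k\ne l),\qquad \cC_{kk}=0 .
\end{equation}
The Montgomery--Vaughan inequality \cite{MV} says that the matrix $[\csc\pi(\omega_k-\omega_l)]_{k\ne l}$ has norm at most the reciprocal of the minimum separation. Hence $\|\cC\|_2\le1/(2q)$, and we have the discrete Ingham inequality
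\begin{equation}\label{ingham}
\|G_N-\tfrac NnI\|_2\le1/q .
\end{equation}
We extend its lower bound to weights of Helson--Szeg\H o type \cite{HS}.

\begin{theorem}\label{wing}
Let $0<b<1-2\gamma$. There are $R\ge1$ and $c_0>0$, depending only on $q$ and $b$, with the following property. If $h$ is holomorphic with positive real part in $|z|<r:=1+R/n$ and $w=|h|^b$, then
\[
\re\sum_kw(z_k)\,\bar c_k\,(G_Nc)_k\ge c_0\|c\|_w^2\qquad\text{for all }c\in\CC^s.
\]
In particular $\|G_N^{-1}\|_w\le1/c_0$.
\end{theorem}

\begin{proof}
Put $\alpha=\pi b/2$. The hypothesis on $b$ means $q\cos\alpha>1$. It is used only at the very end, and everything before that holds for $0<b<1$. Constants in this proof do not depend on $R$.

{\em Step 1: $w$ varies slowly.} By the Schwarz--Pick lemma, $\log|h(z)/h(u)|$ is at most the hyperbolic distance $\varrho$ from $z$ to $u$ in the disc of radius $r$. For $|z|=|u|=1$ we have $\sinh(\varrho/2)=r|z-u|/(r^2-1)\le n|z-u|/R$. Since $e^x\le1+2\sinh x$ for $x\ge0$,
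\begin{equation}\label{harnack}
\big(w(z)/w(u)\big)^{1/2}\le\big(1+2n|z-u|/R\big)^b .
\end{equation}

{\em Step 2: the continuous inequality.} Let $P=w^{1/2}P_+w^{-1/2}$ on $L^2$. We claim that
\begin{equation}\label{cont}
\|P\|\le\sec\alpha,\qquad \big\|\tfrac12(P+P^*)-P_+\big\|\le\tfrac12(\sec\alpha-1).
\end{equation}
Write $h^{b/2}=w^{1/2}e^{i\phi}$, where $|\phi|\le\alpha/2$. The idempotent $P$ has range $e^{-i\phi}H^2$ and kernel $e^{i\phi}(H^2)^\perp$. Let $P_1$ and $P_2$ be the orthogonal projections onto these spaces. We have $P_1(P+P^*-I)=P$ and $P_2(P+P^*-I)=P-I$, which gives the known identity \cite{Buck}
\[
(P_1-P_2)(P+P^*-I)=I .
\]
In terms of the unitary involution $S=2P_+-I$,
\[
P_1-P_2=\tfrac12\big(e^{-i\phi}Se^{i\phi}+e^{i\phi}Se^{-i\phi}\big)=(\cos\phi)S(\cos\phi)+(\sin\phi)S(\sin\phi).
\]
Put $f=\cos\phi$ and $f_0=\cos(\alpha/2)$. Then
\[
(1-f_0^2)(S-fSf)=(1-f_0f)S(1-f_0f)-(f-f_0)S(f-f_0).
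\]
By Cauchy--Schwarz the right side has norm at most the maximum of $(1-f_0f)^2+(f-f_0)^2$ over $f_0\le f\le1$. This convex function has endpoint values $(1-f_0^2)^2\ge2(1-f_0)^2$. Thus $\|S-fSf\|\le\sin^2(\alpha/2)$, and
\[
\|S-(P_1-P_2)\|\le2\sin^2(\alpha/2)=1-\cos\alpha .
\]
A Neumann series gives $\|(P_1-P_2)^{-1}-S\|\le\sec\alpha-1$, which is the second bound in (\ref{cont}). The first follows from $P=P_1(P_1-P_2)^{-1}$.

{\em Step 3: discretization.} Let $\varpi_{kl}=\cosh\big(\frac12\log\frac{w(z_k)}{w(z_l)}\big)-1$. By (\ref{harnack}), $0\le\varpi_{kl}\le(2n|z_k-z_l|/R)^b$. The arcs $I_k$ of measure $q/n$ centered at $z_k$ do not overlap, so the functions $\chi_k=\sqrt{n/q}\,1_{I_k}$ are orthonormal. Replace $w$ by the constant $w(z_k)$ on each $I_k$. By (\ref{harnack}) and (\ref{cont}) this changes $P$ by $O(1/R)$ in norm. Compressing (\ref{cont}) to the span of the $\chi_k$, we get
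\[
\big\|[\varpi_{kl}\langle P_+\chi_l,\chi_k\rangle]\big\|_2\le\tfrac12(\sec\alpha-1)+O(1/R).
\]
Off the diagonal $P_+$ has kernel $(1-z\bar u)^{-1}$. Hence
\[
\langle P_+\chi_l,\chi_k\rangle=q\,\cC_{kl}+O\big((n|z_k-z_l|)^{-2}\big),\qquad k\ne l.
\]
This includes adjacent arcs, on whose product the kernel is integrable. After multiplication by $\varpi_{kl}$, the errors have row and column sums $O(R^{-b}\sum_{i\ge1}i^{b-2})=O(R^{-b})$. By Schur's test and $\|\cC\|_2\le1/(2q)$, the matrix $\cC'=[(1+\varpi_{kl})\cC_{kl}]$ satisfies
\[
\|\cC'\|_2\le\frac{\sec\alpha}{2q}+O(R^{-b}).
\]
By (\ref{gram}), the Hermitian part of $w^{1/2}G_Nw^{-1/2}$ is $\frac NnI+\cC'-\Lambda^N\cC'\Lambda^{-N}$. It is at least $1-(q\cos\alpha)^{-1}-O(R^{-b})$, which is positive for large $R$.
\end{proof}

Call a weight $w$ {\em regular} if
\[
w(z)\lesssim\ell_u(z)^2w(u),\qquad \|P_+\|_w\lesssim1,\qquad \|G_N^{-1}\|_w\lesssim1\quad(N=n,n+1).
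\]
The weights of Theorem \ref{wing} are regular, uniformly in $h$. Regularity passes to comparable weights and, by self-adjointness, to $1/w$.

A polynomial $p$ of degree at most $n$ is reproduced by convolution with $\sum_l\chi(l/n)z^l$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$. This kernel is $O(n\ell_1^{-4})$, so Jensen's inequality gives
\begin{equation}\label{submean}
|p(u)|^k\lesssim n\int|p|^k\ell_u^{-4},\qquad k=2,4.
\end{equation}

\begin{lemma}\label{bounded}
If $w$ is regular, then $\Pi_N,V_N,V_N^*,A_N,A_N^*$ and $Q_N$ have $\|\cdot\|_w\lesssim1$.
\end{lemma}
\begin{proof}
We have $\Pi_N=P_+-z^NP_+z^{-N}$. By (\ref{submean}) and the separation, $\|V_N^*p\|_w^2\lesssim\int|p|^2w\sum_k\ell_{z_k}^{-2}\lesssim\|p\|_w^2$. The bound for $V_N$ is dual to the bound for $V_N^*\Pi_N$ with the weight $1/w$. The others follow by composition.
\end{proof}

From now on we fix a node $z_j$ and write $\ell=\ell_{z_j}$ and $a=a_j$. The error of ESPRIT at $z_j$ involves the weight $\ell$, while Theorem \ref{wing} only reaches $\ell^b$ with $b<1-2\gamma$. The next lemma measures the gap.

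\begin{lemma}\label{weight}
Let $\delta'>0$ be small and $\Gamma=s^{2\gamma}n^{\delta'}$. There is a regular weight $W$ with
\[
W\lesssim\ell\lesssim\Gamma W,\qquad \sum_kW(z_k)^{-1}\lesssim\Gamma .
\]
\end{lemma}
\begin{proof}
Let $b=1-2\gamma-\delta'/2$ and $b'=1-\delta'/2$. Take $h=n(r-z\bar z_j)$ in Theorem \ref{wing}, and put $\mu=|h|$, so that $1\le\mu\asymp\ell$. With $T=C_1s$ and $C_1$ a large constant, define
\[
W=\mu^b\max(1,\mu/T)^{b'-b}\asymp\mu^b+T^{b-b'}\mu^{b'} .
\]
Then $1\le\mu/W\lesssim T^{1-b}n^{1-b'}\lesssim\Gamma$ and $\sum_kW(z_k)^{-1}\lesssim s^{1-b}\le\Gamma$. The first two conditions of regularity hold for $\mu^b$ and $\mu^{b'}$ by (\ref{harnack}) and (\ref{cont}), hence for $W$.

For the third, compare the Hermitian parts of $W^{1/2}G_NW^{-1/2}$ and $\mu^{b/2}G_N\mu^{-b/2}$. Write $\mu_k=\mu(z_k)$ and suppose $\mu_k\ge\mu_l$. The $(k,l)$ entries agree unless $\mu_k>\max(T,\mu_l)$. In that case $|(G_N)_{kl}|\le2/(\mu_k-\mu_l)$, so they differ by at most
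\[
2\,\frac{(\mu_k/\mu_l)^{b'/2}-1}{\mu_k-\mu_l}\le\frac2{\mu_k}\Big(\frac{\mu_k}{\mu_l}\Big)^{b'/2}.
\]
The squared Frobenius norm of the difference is $O(sT^{b'-2}s^{1-b'})=O(C_1^{b'-2})$. For large $C_1$ the first Hermitian part is therefore at least $c_0/2$.
\end{proof}

\begin{lemma}\label{four}
If $q>\sqrt2$, then for all $|u|=1$
\begin{equation}\label{point}
\ell(u)\sum_k\frac{|a_k(u)|^2}{\ell(z_k)}\lesssim n,\qquad\text{and}\qquad\int\ell^2|a|^4\lesssim n .
\end{equation}
\end{lemma}
\begin{proof}
Theorem \ref{wing} now applies with $b=1/2$. For $u\ne z_j$, a rotation of $(z-ru)/(z-rz_j)$ maps the disc $|z|<r$ onto the right half-plane. Thus $w=(\ell_u/\ell)^{1/2}$ is regular for every $u$. Let $k_u=\sum_{l<n}(z\bar u)^l$. The bound for $V$, applied to the single node $u$, gives $\|k_u\|_w^2\lesssim nw(u)$. Since $A^*k_u=(\overline{a_k(u)})_k$, we get $\sum_k|a_k(u)|^2w(z_k)/w(u)\lesssim n$. From $\ell(u)\le\ell_u(z_k)\ell(z_k)$ we have $w(z_k)/w(u)\ge\ell(u)/\ell(z_k)$, and the first bound follows.

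For the second we build a weight out of $a$ itself, in the spirit of Rubio de Francia's extrapolation. Let $F=n^{-2}|n(r-z\bar z_j)a|^4\asymp n^{-2}\ell^4|a|^4$ and $\mathcal I=n^{-1}\int\ell^2|a|^4$. Define
\[
h(z)=\int\frac{ru+z}{ru-z}F(u)+i\cdot{\rm const},
\]
with the integral in $u$ and the constant chosen to make $h(z_j)$ real. On the circle $\re h(z)\asymp n\int F\ell_z^{-2}$. Hence $h(z_j)\asymp\mathcal I$, and $F\lesssim|h|$ by (\ref{submean}). Lemma \ref{bounded} for the weight $|h|^{1/2}$ yields
\[
\mathcal I\asymp\int F^{1/2}|a|^2\lesssim\int|h|^{1/2}|Ae_j|^2\lesssim h(z_j)^{1/2}\asymp\mathcal I^{1/2}.
\]
So $\mathcal I\lesssim1$.
\end{proof}

\section{Stability analysis}\label{sec3}

Normalize $\xmin=1$. Choose a bounded function $\psi$ with $\int\psi z^l=\ep_l/n$ for $0\le l\le M$, and put $\tau=\|\psi\|_\infty$.

For deterministic noise we can arrange $\tau\lesssim\theta$. Indeed, every finite square Toeplitz matrix, and hence every finite square Hankel matrix, has a symbol whose supremum is at most an absolute constant times the matrix norm \cite{BT,NF}. Apply this to the first $n$ rows of $E/n$, and add a multiple of $z^{-M}$ to match $\ep_M$.

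For white noise we take $\psi=n^{-1}\sum_l\ep_lz^{-l}$. Bernstein's inequality for polynomials and a union bound over $O(n)$ points give $\tau\lesssim\eta\sqrt{\log n}$ with probability at least $1-n^{-2}$.

\subsection{The singular subspaces}

For a matrix $Y$ with polynomial columns $p_k$, let $J_NY$ have columns $\Pi_N(\overline{\psi p_k})$. Set
\[
Z_N=Q\,(J_nA_N)\,\bar X^{-1}G^{-1}.
\]

\begin{lemma}\label{subspace}
Let $\tau$ be below a small constant. Then the subspace in (\ref{esprit}) is uniquely defined and has a basis $\cR$ with $V^*\cR=I$. The range of $\overline{H_1^\ep\cR}$ has a basis $\cL$ with $V^*\cL=I$. In both $\|\cdot\|_W$ and $\|\cdot\|_2$,
\[
\cR=A+Z_N+O(\tau^2),\qquad \cL=A+Z_n+O(\tau^2),\qquad Z_n,Z_N=O(\tau).
\]
\end{lemma}
\begin{proof}
We use the norm $\|\cdot\|=\|\cdot\|_W+\|\cdot\|_2$. By Lemma \ref{bounded}, $\|J_iY\|\lesssim\tau\|Y\|$. For $(i,i')=(N,n)$ or $(n,N)$, let $H_{i,i'}$ be the $i\times i'$ matrix $[y^\ep_{k+l}/n]$. Its noiseless part is $\bar V_iXV_{i'}^*$. If $V_{i'}^*Y=I$, then
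\[
\overline{H_{i,i'}Y}=V_i\bar X+J_iY=\cT_i(Y)\,G_i\bar X\,(I+\bar X^{-1}A_i^*J_iY),
\]
where
\[
\cT_i(Y)=A_i+Q_i(J_iY)(I+\bar X^{-1}A_i^*J_iY)^{-1}\bar X^{-1}G_i^{-1}.
\]
Only $X^{-1}$ occurs in $\cT_i$, so the dynamic range plays no role. On the set $\{V_{i'}^*Y=I,\ \|Y-A_{i'}\|\le1\}$ the map $\cT_i$ has Lipschitz constant $O(\tau)$, and it satisfies $V_i^*\cT_i(Y)=I$ and $\cT_i(Y)=A_i+O(\tau)$. Hence $\cT_n\circ\cT_N$ has a fixed point $\cR$.

The range of $\cR$ is invariant under $H_{N,n}^*H_{N,n}$. The noise part of $H_{N,n}$ has norm at most $\tau$, so $\sigma_{s+1}(H_{N,n})\le\tau$, while
\[
\|H_{N,n}\cR c\|_2\ge\|\bar V_NXc\|_2-\tau\|\cR c\|_2\gtrsim\|\cR c\|_2 .
\]
Thus $\cR$ spans the leading right singular subspace. The same computation with $i=i'=n$ shows that $\cL=\cT_n(\cR)$ spans the range of $\overline{H^\ep_1\cR}$. The expansions are read off from the formula for $\cT_n$.
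\end{proof}

\subsection{The eigenvalue near $z_j$}

The eigenvalues of (\ref{esprit}) are the values of $z$ at which
\[
n^{-1}\cL^T(H_2^\ep-zH_1^\ep)\cR=X(\Lambda-z)+\int\psi(u)(u-z)\,\cL(u)^T\cR(u)
\]
is singular. Here $Y(u)$ is the row of values at $u$ of the columns of $Y$. Introduce the local coordinate
\[
\zeta(z)=\frac n{2\pi i}(1-z\bar z_j).
\]
If $\lambda=\zeta(\hat z)$ is bounded, then the frequency of $\hat z$ satisfies
\begin{equation}\label{freq}
n(\hat\omega-\omega_j)=\re\lambda+O(|\lambda|^2/n).
\end{equation}
Let $D=\diag(\ell(z_k)^{-1/2})$, so that $D_{jj}=1$, and define
\[
\cK(Y,Y')=D\Big(\int\psi\zeta\,Y(u)^TY'(u)\Big)D .
\]
Multiply the pencil by $D$ on both sides and put $\lambda=\zeta(z)$. Up to a constant factor it becomes
\begin{equation}\label{pencil}
\Delta(\lambda)+K-\lambda DBD,\qquad \Delta(\lambda)=\diag\Big(\frac{x_k(\zeta(z_k)-\lambda)}{\ell(z_k)}\Big),
\end{equation}
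where $K=\cK(\cL,\cR)$ and $B=\int\psi\,\cL(u)^T\cR(u)$. Clearly $\|B\|_2\lesssim\tau$.

By Lemma \ref{weight}, $|\zeta|\lesssim\Gamma W$ on the circle and $\|Dc\|_W\lesssim\|c\|_2$. Cauchy--Schwarz therefore gives $\|\cK(Y,Y')\|_2\lesssim\Gamma\tau\|Y\|_W\|Y'\|_W$. With Lemma \ref{subspace} we obtain
\begin{equation}\label{Kexp}
K=K_1+K_2+O(\Gamma\tau^3),\qquad \|K_1\|_2\lesssim\Gamma\tau,\qquad \|K_2\|_2\lesssim\Gamma\tau^2,
\end{equation}
where $K_1=\cK(A,A)$ and $K_2=\cK(Z_n,A)+\cK(A,Z_N)$.

\begin{lemma}\label{root}
Suppose $\|K\|_2+\|B\|_2\lesssim\kappa$ with $\kappa$ sufficiently small. Then the determinant of (\ref{pencil}) has exactly one zero in $|\lambda|<1/4$, and it satisfies
\[
x_j\lambda=K_{jj}-\frac{B_{jj}K_{jj}}{x_j}-\sum_{k\ne j}\frac{K_{jk}K_{kj}}{\Delta_{kk}(0)}+O(\kappa^3)=K_{jj}+O(\kappa^2).
\]
\end{lemma}
\begin{proof}
For $k\ne j$ we have $|\zeta(z_k)|\ge2q/\pi>1/2$. So on $|\lambda|\le1/4$ we have $|\Delta_{kk}(\lambda)|\gtrsim1$ and $\Delta_{kk}(\lambda)^{-1}=\Delta_{kk}(0)^{-1}+O(|\lambda|)$. The block of (\ref{pencil}) with indices different from $j$ is thus invertible, and its Schur complement is $-x_j\lambda+O(\kappa)$. By Rouch\'e's theorem there is exactly one zero, and it is $O(\kappa)$. For $\lambda=O(\kappa)$ the Schur complement equals
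\[
-x_j\lambda+K_{jj}-\lambda B_{jj}-\sum_{k\ne j}K_{jk}K_{kj}/\Delta_{kk}(0)+O(\kappa^3).
\]
Solving for $\lambda$ gives the result.
\end{proof}

The discs $|\zeta|<1/4$ around different nodes are disjoint. Hence, when Lemma \ref{root} applies at every node, it accounts for all $s$ eigenvalues.

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\delta'\le\delta/2$ in Lemma \ref{weight}. Part (a) follows from (\ref{Kexp}), (\ref{freq}) and Lemma \ref{root} with $\kappa=\Gamma\theta$.

For (b), write $K_1=n^{-1}\sum_l\ep_lC_l$, where the symmetric matrices $C_l$ are the coefficients of the polynomial $\zeta(u)DA(u)^TA(u)D$. Its degree is at most $M$. By Parseval's identity, (\ref{point}) and Lemma \ref{weight},
\[
\sum_l\|C_lc\|_2^2=\int|\zeta|^2\,\|A(u)D\|_2^2\,|A(u)Dc|^2\lesssim n\|ADc\|_\ell^2\lesssim n\Gamma\|c\|_2^2 .
\]
For independent real standard normal $g_l$, the matrix Gaussian series inequality \cite{Tropp} states that $\mathbb P(\|\sum g_lC_l\|_2\ge t)\le2s\,e^{-t^2/2v}$, where $v=\max(\|\sum C_l^*C_l\|_2,\|\sum C_lC_l^*\|_2)$. Here $v\lesssim n\Gamma$. Also, $(K_1)_{jj}$ is Gaussian with variance $\eta^2n^{-1}\int|\zeta|^2|a|^4\lesssim\eta^2$, by (\ref{point}). Consequently, with probability at least $1-1/M$ and simultaneously for all $j$,
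\begin{equation}\label{event}
\tau+|(K_1)_{jj}|\lesssim\eta\sqrt{\log n},\qquad \|K_1\|_2\lesssim\kappa:=\eta\sqrt{\Gamma\log n}.
\end{equation}
On this event $\Gamma\tau^2\lesssim\kappa^2$ and $\Gamma\tau^3\lesssim\kappa^3$. The hypothesis gives $\kappa=o(1)$. In the quadratic terms of Lemma \ref{root} we may replace $\cL$ and $\cR$ by $A$ at a cost of $O(\kappa^3)$. This gives
\begin{equation}\label{second}
n(\hat\omega_j-\omega_j)=\re\Big[\frac{(K_1+K_2)_{jj}}{x_j}+\Theta(\ep)\Big]+O(\kappa^3+\kappa^2/n).
\end{equation}
Here $\Theta$ is a quadratic form in $\ep_0,\dots,\ep_M$ that involves no complex conjugates, and $\Theta=O(\kappa^2)$ on the event. The right side is $O(\eta\sqrt{\log n}+\kappa^2)$, which proves (b).
\end{proof}

\section{Instability analysis}\label{sec4}

Now let $q\ge2$ be an integer. Let $m$ be an integer with $M^{\delta/2}\le m\le M^{1-\delta/4}$, and put $\delta'=\gamma\delta/100$. Our frequency sets have $2m$ or $3m$ points, so Section \ref{sec3} applies to them with $\Gamma\asymp m^{2\gamma}n^{\delta'}$.

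We use the coordinate $t=n\omega$. The map $p\mapsto n^{-1/2}e^{i\pi(n-1)t/n}p(e^{-2\pi it/n})$ is an isometry of $\CC^n$ into $L^2([-n/2,n/2],dt)$, and each function in its range is bounded pointwise by its norm. The column of $V$ that belongs to a node $t_k$ is mapped to
\begin{equation}\label{dirichlet}
e^{i\pi(n-1)t_k/n}\,\cD(t-t_k),\qquad \cD(t)=\frac{\sin\pi t}{n\sin(\pi t/n)} .
\end{equation}

\subsection{A lattice with one dislocation}

Let $\cS_0$ consist of the nodes
\[
t=\pm r_k,\qquad r_k=qk+\tfrac14,\qquad k=1,\dots,m,
\]
and let $z_j$ be the node $r_1$. This is a sparser version of the classical example for the sharpness of Kadec's $1/4$ theorem \cite{Young}; see also \cite{VS} for the relation of that example to the Hilbert matrix.

We have $\cD(r_k-r_l)=0$ for $k\ne l$, and $\cD(r_k+r_l)=(-1)^{q(k+l)}\cH_{kl}$ with
\[
\cH_{kl}=\frac1{n\sin(\pi(r_k+r_l)/n)}\ge\frac1{\pi q(k+l+1)} .
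\]
By (\ref{ingham}), $\|\cH\|_2\le1/q$. So the vectors $u=(I-\cH^2)^{-1}e_1$ and $v=\cH u$ are nonnegative. They satisfy $u-\cH v=e_1$ and $\cH u-v=0$, which are the interpolation conditions for $a$. Up to a unimodular constant, the image of $a$ is therefore
\begin{equation}\label{atilde}
\tilde a(t)=\sum_{k=1}^m(-1)^{qk}\big[u_k\cD(t-r_k)-v_k\cD(t+r_k)\big].
\end{equation}

\begin{lemma}\label{mass}
$\Sigma:=\sum_k(u_k+v_k)$ satisfies $\Sigma^2\gtrsim m^{2\gamma}n^{-\delta'}$.
\end{lemma}
\begin{proof}
Since $u+v=(I-\cH)^{-1}e_1$, we have $\Sigma=f_1$, where $f=(I-\cH)^{-1}\mathbf 1$. We construct a subsolution. Let $\gamma'=\gamma-\delta'/2$ and $g(x)=(x^{-\gamma'}-x^{\gamma'-1})_+$, which vanishes for $x\le1$. The identity $\int_0^\infty\frac{y^{-p}}{x+y}dy=\frac\pi{\sin\pi p}x^{-p}$, used for $p=\gamma'$ and $p=1-\gamma'$, gives
\[
\int_0^\infty\frac{g(y)}{x+y}\,dy\ge\frac\pi{\sin\pi\gamma'}\,g(x).
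\]
Because $q\sin\pi\gamma'<1$, we can fix an integer $k_0$ with $(1+2/k_0)\,q\sin\pi\gamma'\le1$. Let $g_k$ be the mean of $g$ on the cell $[(k-1)/k_0,k/k_0]$. If $k,l>k_0$ and $x,y$ lie in the $k$-th and $l$-th cells, then $k+l+1\le(1+2/k_0)k_0(x+y)$. It follows that
\[
\sum_{l\ge1}\frac{g_l}{\pi q(k+l+1)}\ge g_k ,
\]
and this is trivial for $k\le k_0$. The terms with $l>m$ contribute $O(m^{-\gamma'})$. Thus $(I-\cH)(g_k)_{k\le m}\le Cm^{-\gamma'}\mathbf 1$ entrywise. Since $(I-\cH)^{-1}$ has nonnegative entries, $f_k\gtrsim m^{\gamma'}g_k$. Finally $f_1\ge\cH_{1,k_0+1}f_{k_0+1}\gtrsim m^{\gamma'}$.
\end{proof}

For $2qm\le t\le5qm$, formula (\ref{atilde}) reads
\begin{equation}\label{outer}
\tilde a(t)=U_+(t)\sin\pi(t-\tfrac14)-U_-(t)\cos\pi(t-\tfrac14),
\end{equation}
where
\[
U_+(t)=\sum_k\frac{u_k}{n\sin(\pi(t-r_k)/n)},\qquad U_-(t)=\sum_k\frac{v_k}{n\sin(\pi(t+r_k)/n)}.
\]
Both functions are positive, and $U_++U_-\asymp\Sigma/m$. Hence $\tilde a$ has a zero $p_i$ in each interval $2q(m+i)+[\frac14,\frac34]$, $i=1,\dots,m$. Define
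\[
\cS_1=\cS_0\cup\{p_1,\dots,p_m\}.
\]
Both $\cS_0$ and $\cS_1$ are $\rho$-separated. The new nodes are zeros of $a$, so the two sets have the same polynomial $a$. They also have the same coefficient vector $G^{-1}e_j$, apart from added zeros.

\subsection{The bias under white noise}

Let $(f_i)$ be an orthonormal basis of the range of $Q$, and let $\Omega_\cS=n^{-1}\sum_i|f_i|^2$, which takes values in $[0,1]$. Put $\mathsf g_N=A_NX^{-1}\overline{G^{-1}e_j}$. Then $Z_Ne_j=\sum_if_i\,\overline{\int\psi\,\mathsf g_Nf_i}$, and so
\[
(K_2)_{jj}=\sum_i\Big(\int\psi\zeta af_i\Big)\overline{\Big(\int\psi(\mathsf g_n+\mathsf g_N)f_i\Big)} .
\]
All polynomials paired with $\psi$ here have degree at most $M$. By Parseval's identity,
\[
\EE(K_2)_{jj}=\eta^2\int\zeta a\,\overline{(\mathsf g_n+\mathsf g_N)}\,\Omega_\cS .
\]
Let $a'=A_Ne_j$ and
\[
\beta(\cS)=\re\int\zeta a\,\overline{(a+a')}\,\Omega_\cS .
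\]
Take $x_j=\pm1$, with the other amplitudes fixed and of modulus at least $1$. Separating the $j$-th term in $\mathsf g_n+\mathsf g_N$ gives
\begin{equation}\label{bias}
\EE\,\re\frac{(K_2)_{jj}}{x_j}=\eta^2\big[(G^{-1})_{jj}\,\beta(\cS)+x_j\beta'\big],
\end{equation}
where $\beta'$ does not depend on $x_j$. Since $(G^{-1})_{jj}\ge1/G_{jj}=1$, one of the two signs makes (\ref{bias}) at least $\eta^2|\beta(\cS)|$ in modulus.

The integrand of $\beta$ changes sign. We rule out cancellation by comparing the two sets.

\begin{lemma}\label{beta}
$\beta(\cS_0)-\beta(\cS_1)\gtrsim m^{2\gamma}n^{-\delta'}$.
\end{lemma}
\begin{proof}
Let $\Omega=\Omega_{\cS_0}-\Omega_{\cS_1}$. Then $0\le\Omega\le1$ and $\int\Omega=m/n$.

First let $N=n$, so that $a'=a$. The difference is then $2\int(\re\zeta)\,\tilde a^2\,\Omega\,dt$, with
\[
\re\zeta=\frac n{2\pi}\sin\frac{2\pi(t-r_1)}n .
\]
Let $P_0$ be the orthogonal projection onto the span of the $\cD(\cdot\pm r_k)$, and let $h_i=(I-P_0)\cD(\cdot-p_i)$. Then $\Omega$ is the diagonal of the kernel of the projection onto the span of the $h_i$. The Gram matrix of the $h_i$ is a Schur complement of the Gram matrix of $\cS_1$, so its spectrum lies in $[\frac12,\frac32]$ by (\ref{ingham}). Hence $\Omega\asymp\sum_ih_i^2$. Each $p_i$ is at distance at least $m$ from $\cS_0$, so
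\begin{equation}\label{leak}
\|P_0\cD(\cdot-p_i)\|^2\le2\sum_{k,\pm}\cD(p_i\pm r_k)^2\lesssim1/m .
\end{equation}

The half circle on which $\re\zeta<0$ is also at distance at least $m$ from every $p_i$. By (\ref{leak}) and the decay of $\cD$, the integral of $\Omega\,dt$ over it is $O(1)$. By (\ref{point}), $|\zeta|\tilde a^2\lesssim1$. So this half circle contributes $O(1)$.

On the other half the integrand is nonnegative. On $|t-p_i|\le\frac12$ we have $\re\zeta\asymp m$. There we also have $\Omega\gtrsim1$, by $\cD(t-p_i)\ge2/\pi$ and (\ref{leak}). Each such interval contains a set of measure $\frac14$ on which $t-\frac14\in[\frac58,\frac78]$ modulo $1$. On this set the two terms of (\ref{outer}) have the same sign, and $|\tilde a|\gtrsim\Sigma/m$. The $m$ intervals together contribute $\gtrsim m\cdot m\cdot(\Sigma/m)^2=\Sigma^2$. By Lemma \ref{mass} this tends to infinity and has the required size.

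Now let $N=n+1$. The range of $Q_{n+1}$ is the orthogonal sum of the range of $Q$ and the span of $\chi=z^n-n^{-1/2}A\Lambda^n\mathbf 1$. Therefore
\[
a'=(I-Q_{n+1})a=a+\frac{\varsigma}{\sqrt n}\,\frac\chi{\|\chi\|_2^2},\qquad \varsigma=(\Lambda^n\mathbf 1)^*G^{-1}e_j .
\]
The number $\varsigma$ is the same for both sets, and $|\varsigma|^2\le\|G^{-1}e_j\|_W^2\sum_kW(z_k)^{-1}\lesssim\Gamma$. Since $\|\chi-z^n\|_2\lesssim\sqrt{m/n}$ and $\ell\lesssim n$,
\[
\|a'-a-\varsigma n^{-1/2}z^n\|_\ell\lesssim\sqrt{\Gamma m/n},\qquad \|\varsigma n^{-1/2}z^n\Omega\|_\ell\lesssim\sqrt{\Gamma m/n}.
\]
Also $\|a\|_\ell^2\lesssim\Gamma$. By Cauchy--Schwarz, $\beta(\cS_0)-\beta(\cS_1)$ differs from its value for $N=n$ by $O(\Gamma\sqrt{m/n})=O(m^{2\gamma}n^{\delta'-\delta/8})$, which is negligible.
\end{proof}

Put $\Xi=m^{2\gamma}\eta^2$. By (\ref{bias}) and Lemma \ref{beta}, one of the sets $\cS_0,\cS_1$ has the following property. Whatever the other amplitudes are, a suitable sign $x_j=\pm1$ gives
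\begin{equation}\label{bigbias}
\big|\EE\,\re[(K_2)_{jj}/x_j]\big|\gtrsim\Xi\,n^{-\delta'} .
\end{equation}
To pass from the mean to typical values we use the Carbery--Wright inequality \cite{CW}: a nonzero real polynomial $\wp$ of degree at most $2$ in Gaussian variables satisfies
\begin{equation}\label{cw}
\mathbb P\big(|\wp|\le t\,(\EE\wp^2)^{1/2}\big)\le C\sqrt t
\end{equation}
with an absolute constant $C$.

\subsection{Proof of Theorem \ref{lower}}

In (a) and (b) take $m=\lfloor sM^{-\delta/4}\rfloor$. In these cases Section \ref{sec3} shows that every frequency is recovered within $o(1)$ RL. Hence $\Err\ge2n|\hat\omega_j-\omega_j|$.

\medskip
{\em (a)} Use $\cS_0$ with unit amplitudes, and let $\ep_0$ be the only nonzero noise entry, with $|\ep_0|=n\theta$. With $c=G^{-1}e_j$,
\[
|(K_1)_{jj}|=\theta\,|\zeta(0)|\,|a(0)|^2=\frac\theta{2\pi}\Big|\sum_kc_k\Big|^2 .
\]
By (\ref{dirichlet}) and (\ref{atilde}), $|\sum c_k|=|\sum_k(u_ke^{-i\varphi_k}-v_ke^{i\varphi_k})|$, where $\varphi_k=\pi/4-\pi r_k/n$. The imaginary part shows that this is $\gtrsim\Sigma$. Choose the phase of $\ep_0$ so that $(K_1)_{jj}$ is real. Lemmas \ref{root} and \ref{mass} give
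\[
n|\hat\omega_j-\omega_j|\ge|(K_1)_{jj}|-O(\Gamma^2\theta^2)\gtrsim\theta m^{2\gamma}n^{-\delta'},
\]
because $\Gamma\theta\lesssim n^{\delta'-\delta}$. This proves (a).

\medskip
{\em (b)} Let the other amplitudes be $1$, and choose the set and the sign as in (\ref{bigbias}). Let $\wp$ be the real polynomial on the right side of (\ref{second}). The noise is circular, so $\EE\Theta=0$ and $|\EE\wp|\gtrsim\Xi n^{-\delta'}$.

The linear part of $\wp$ is orthogonal to the quadratic part and has variance $\frac{\eta^2}{2n}\int|\zeta|^2|a|^4$. This is $\gtrsim\eta^2$. Indeed $a(z_j)=\sqrt n$ and $\|a\|_\infty\lesssim\sqrt n$, so Bernstein's inequality gives $|a|\ge\sqrt n/2$ on an arc of length $\gtrsim1/n$. Thus $(\EE\wp^2)^{1/2}\gtrsim n^{-\delta'}(\eta+\Xi)$. By (\ref{cw}), $|\wp|\ge n^{-2\delta'}(\eta+\Xi)$ with probability $1-o(1)$.

Since $\kappa^2\lesssim\Xi n^{2\delta'}$ and $\Xi\le M^{-\delta}$, the remainder in (\ref{second}) is $O(\Xi n^{3\delta'-\delta/2})$, which is negligible. As $\Xi\gtrsim M^{-\delta/4}s^{2\gamma}\eta^2$, part (b) follows.

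\medskip
{\em (c)} Take $m=\lfloor(M^{\delta/10}\eta^{-2})^{1/(2\gamma)}\rfloor$. Since $2\gamma\le1/3$, we have $M^\delta\le m\le sM^{-\delta}$, and $\Xi\asymp M^{\delta/10}$. Let $x_k=M^\delta$ for $k\ne j$, and choose the set and the sign as in (\ref{bigbias}). Put $\xi=K_{jj}/x_j$. The estimates (\ref{Kexp}) and (\ref{event}) do not require $\kappa$ to be small. Together with (\ref{cw}) for $\re[(K_1+K_2)_{jj}/x_j]$, they give, with probability $1-o(1)$,
\[
\tau\le n^{-\delta/3},\qquad \Gamma\tau^3=o(1),\qquad \|K\|_2\le n^{\delta/5},\qquad |\re\xi|\ge3 .
\]
We show that the pencil (\ref{pencil}) is then invertible on the whole sector
\[
z=\varrho\,z_je^{-i\vartheta},\qquad \varrho\ge0,\quad|\vartheta|\le\pi/n .
\]
This sector contains every point whose frequency is within 1 RL of $\omega_j$.

Let $\lambda=\zeta(z)$, and consider the diagonal matrix $\Delta'=\Delta(\lambda)+K_{jj}e_je_j^T$. In the sector $|\re\lambda|\le\varrho/2\le\frac12+\pi|\lambda|/n$. Since $|\xi|=o(n)$ and $|\re\xi|\ge3$, it follows that $|\Delta'_{jj}|=|\xi-\lambda|\ge1$.

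For $k\ne j$, the angle between $z$ and $z_k$ is at least $3/4$ of the angle between $z_j$ and $z_k$. Hence $|z_k-z|\gtrsim|z_k-z_j|$, and by the triangle inequality $|z_k-z|\gtrsim|z-z_j|$ as well. Thus
\[
|\Delta'_{kk}|\gtrsim M^\delta\,\frac{\ell(z_k)+|\lambda|}{\ell(z_k)} .
\]
In particular $|\lambda|D_{kk}^2/|\Delta'_{kk}|\lesssim1+|\xi|$ for every $k$, including $k=j$. Therefore
\[
\Big\||\Delta'|^{-1/2}\big(K-K_{jj}e_je_j^T-\lambda DBD\big)|\Delta'|^{-1/2}\Big\|_2\lesssim M^{-\delta/2}\|K\|_2+\tau(1+\|K\|_2)=o(1),
\]
uniformly in the sector. So no eigenvalue lies in the sector, and $\Err>1$. \qed

\section{Conclusion}\label{sec5}

For separations of $4,6,8,\dots$ RL we have found the worst-case error of Single-Snapshot ESPRIT up to a factor $M^{o(1)}$. It is $s^{2\gamma}\theta$ for deterministic noise and $\eta+s^{2\gamma}\eta^2$ for white noise. The white-noise threshold is set by a second-order bias, which grows with $s$ although the first-order variance stays of optimal order. The similar performance of ESPRIT and MUSIC observed in \cite{F} at $M=100$ therefore does not persist uniformly over separated signals as $M$ grows.

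Earlier deterministic analyses of ESPRIT and the matrix pencil method \cite{Moitra,AB,LLF,HL} bound the frequency error through the norm of a matrix perturbation. For well-separated frequencies they give at best order $M\theta$ in the unit of RL. The recent bound of Huang and Liu \cite{HL}, which has the optimal dependence on the super-resolution factor, is of this form with a further polynomial factor in $s$. Theorem \ref{upper}(a) replaces these factors by $s^{2\gamma}M^{o(1)}$, where $2\gamma<1$, for every $\rho>2$. The rate $M^{-3/2}$ under random noise was proved by Ding, Epperly, Lin and Zhang \cite{DELZ} for a Toeplitz form of ESPRIT with positive amplitudes. Their bound grows polynomially with $s$ and with the inverse separation, and it needs a separation of a growing number of RL. Theorem \ref{upper}(b) needs only a fixed separation above $2\sqrt2$ RL. We know of no earlier result showing that ESPRIT loses a power of $s$ on well-separated frequencies. The mechanism, power growth of a dual system whose Gram matrix is well conditioned, resembles the growth of orthogonal polynomials in Steklov's problem \cite{DR}.

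Several questions remain. When $\rho$ is not an even integer, our upper and lower exponents differ, although both are asymptotic to $2/(\pi\rho)$. For $2<\rho\le2\sqrt2$, white noise is covered only through Theorem \ref{upper}(a). With dynamic range one, our examples reach an error of $M^{-o(1)}$ RL at the threshold, while the proof of outright failure uses a dynamic range $M^\delta$. Finally, the lower bounds concern worst-case frequency sets, and randomly drawn sets may behave better.

\end{document}
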